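# On the complexity of minimizing a pseudoconvex ratio between a polynomial and the square of an affine function

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the degrees for which pseudoconvexity makes the ratio between a polynomial and the square of an affine function easy to minimize. The ratio is assumed pseudoconvex on the open halfspace where the affine function is positive. It is minimized over the part of a rational polytope lying in that halfspace; the polytope may reach the boundary hyperplane. For numerators of degree at most four, we give an algorithm which detects unboundedness or finds an ε-minimizer in time polynomial in the input size and in log(1/ε). For degree five no such algorithm exists, since every rational 1/2-minimizer may need superpolynomially many bits. Even approximating the optimal value within 1/4 is at least as hard as linear feasibility with coefficients given by arithmetic circuits, a problem which includes PosSLP and mean payoff games. The main tool is a convex quartic polynomial whose minimizer evaluates a given circuit.

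**KeyWords** Pseudoconvexity, fractional programming, computational complexity, convex polynomials.

**2020 Mathematics Subject Classification** 90C32, 26B25, 90C60

## 1 Introduction

The main reason for testing a fractional function for pseudoconvexity is the expectation that it can then be minimized as easily as a convex one [3]. Carosi and Martein [5] characterized the pseudoconvex ratios between a quadratic function and the square of an affine function on a halfspace. Their result confirms the expectation: either the Charnes-Cooper transformation [6] turns such a ratio into a convex quadratic function, or the ratio depends on a single variable. Convex quadratic programs are solvable in polynomial time [9]. Slot, Steurer and Wiedmer [12] have recently shown that convex polynomials of any degree can be approximately minimized over polyhedra in polynomial time.

Here we keep the denominator and the halfspace of [5] and raise the degree of the numerator. The Charnes-Cooper transformation then no longer produces a polynomial, so [9] and [12] do not apply. The ellipsoid method is enough when the feasible polytope stays away from the boundary of the halfspace. We settle the question for arbitrary polytopes: approximate minimizers can be computed in polynomial time up to degree four, and not in degree five.

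The failure already occurs on a box, for nonnegative functions which attain their minimum. It is unconditional as far as writing down a rational approximate minimizer is concerned. For the optimal value it takes the form of a reduction from linear feasibility with coefficients given by circuits. We do not claim NP-hardness.

Solutions of exponential length are familiar from Khachiyan's examples in semidefinite programming (see [12]), and Tarasov and Vyalyi [13] reduced the comparison of circuits to exact semidefinite feasibility. Those constructions use many nonlinear constraints. Here all the arithmetic has to be done by one function of fixed degree, pseudoconvex on a whole halfspace, and the gap has to be constant.

The problem is stated in section 2. In section 3 circuits are evaluated by convex quartic polynomials, and in section 4 this yields the hardness of degree five. Section 5 describes the behaviour of ratios of degree at most four near the boundary of the halfspace, which leads to the algorithm of section 6. Section 7 gives two consequences for convex programs, one of which answers a question left open in [12].

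## 2 Statement of the problem

Consider the function

$$f(x)=\frac{P(x)}{(b^Tx+b_0)^2}$$

on the halfspace $S=\{x\in\mathbb R^n: b^Tx+b_0>0\}$, where $P$ is a polynomial and $b\ne0$. It is *pseudoconvex* on $S$ if, for $x,x'\in S$,

$$f(x')<f(x)\ \Rightarrow\ \nabla f(x)^T(x'-x)<0 .$$

A pseudoconvex function is quasiconvex, that is, its sublevel sets are convex [3]. We study the problem

$$f^*=\inf\{f(x):x\in X\cap S\},\tag{1}$$

where $X$ is a polytope given by linear inequalities and $X\cap S\neq\emptyset$. All data are rational, $L$ is their binary length, and time is measured in the Turing model. Pseudoconvexity on $S$ is assumed, and an algorithm is not asked to check it. An *ε-minimizer* is a point of $X\cap S$ at which $f\le f^*+\varepsilon$.

A *straight-line program*, or arithmetic circuit, is a sequence $N_0=1$, $N_k=N_i\circ N_j$, with $i,j<k$ and $\circ\in\{+,-,\times\}$. Clearly $|N_k|\le2^{2^k}$. Hardness will be measured against the following problem.

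**Succinct linear feasibility (SLF).** The entries of an integer matrix $M$ are given as terms of a straight-line program. Decide whether there exists $u\ge0$ with $\mathbf 1^Tu=1$ and $Mu=0$.

**Remark 2.1** Every linear system with coefficients given in this way reduces to SLF. Write it as $Mu=h$, $u\ge0$. By Cramer's rule, if it is solvable then it has a solution with $\mathbf 1^Tu\le U$, where $U$ is obtained from 2 by polynomially many squarings. It suffices to add a zero column to $M$ and pass to the matrix $UM-h\mathbf 1^T$.

In particular SLF includes PosSLP, the problem of deciding whether a term of a straight-line program is positive. Every discrete problem decidable in polynomial time with exact unit-cost rational arithmetic, for instance the sum of square roots problem, is decidable in polynomial time with an oracle for PosSLP [2]. No polynomial-time algorithm for PosSLP is known to us.

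**Remark 2.2** Following an idea of Schewe [10], SLF also includes mean payoff games. These are polynomially equivalent to systems of inequalities $z_i\le w+\max\{z_j,z_k\}$ in $n$ unknowns, with integer weights $w$ [4]. Set $T=2^{n+1}$ and consider the linear system $u_i\le T^w(u_j+u_k)$, $u\ge\mathbf 1$.

A solution $z$, translated so that $z\ge0$, gives $u_i=T^{z_i}$. Conversely, $z_i=\log_Tu_i$ satisfies each inequality up to $1/(n+1)$. Keep the larger term in each maximum. In the resulting system of difference constraints every simple cycle has integer weight greater than $-1$, so the system is solvable exactly.

We use the following notation:

- $\|\cdot\|$ is the Euclidean norm or the corresponding operator norm, and $\|\cdot\|_1$ is the sum of the absolute values of the coordinates;
- $\mathbf 1$ is the vector of all ones;
- $A\succeq B$ means that $A-B$ is positive semidefinite.

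## 3 Arithmetic by means of convex quartic polynomials

A *damped program* of length $s\geq1$ is a sequence $\tau_0=\delta$, $\tau_k=\tau_i\circ\tau_j$ ($i,j<k\le s$) such that $|\tau_k|\le\delta$ for every $k$ and every $\delta\in(0,\frac12]$.

The sum of the squared residuals of these equations is not convex in general, and adding a multiple of $\|y\|^4$ would change its minimizer and its minimum. We therefore represent each number by a point of a circle. The whole computation then lies exactly on a small, explicitly known ellipsoid, and the square of the equation of that ellipsoid supplies the missing convexity.

**Lemma 3.1** *Given a damped program of length $s$ and a rational $\delta\in(0,\frac12]$, one can construct in polynomial time a map $r:\mathbb R^{6s+2}\to\mathbb R^{6s+2}$ and a function $\sigma$,*

$$r(y)=r_0+Jy+Q(y),\qquad \sigma(y)=y^TEy-e,$$

*with $Q$ homogeneous quadratic, such that:*

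*i) $J$, $Q$ and $E$ do not depend on $\delta$, their coefficients and $\|J^{-1}\|$ are bounded by $2^{O(s)}$, and $E\succeq I$;*

*ii) $\|r_0\|\le\delta$ and $0\le e\le2^{O(s)}\delta^2$;*

*iii) $r$ and $\sigma$ vanish at a point $y^*\in[-1,1]^{6s+2}$ which has the numbers $\tau_k/(1+\tau_k^2)$ as coordinates in known positions.*

**Proof.** The variables are divided into blocks $y_0,\dots,y_{2s}$. The block $y_{2k}=(a_k,b_k)$ represents $\tau_k$. For the operation $\tau_k=\tau_i\circ\tau_j$ there is also an auxiliary block $y_{2k-1}=(\pi_1,\pi_2,\pi_3,\pi_4)$. Define $y^*$ by

$$a_k=\frac{\tau_k}{1+\tau_k^2},\qquad b_k=\frac{\tau_k^2}{1+\tau_k^2},\qquad y_{2k-1}=(a_ia_j,\ a_ib_j,\ b_ia_j,\ b_ib_j).$$

At this point

$$a_k=\tau_k(1-b_k),\qquad b_k=\tau_ka_k,\qquad a_k^2+b_k^2=b_k.\tag{2}$$

For the $k$-th operation introduce the affine functions

$$\alpha_k=1-b_i-b_j+\pi_4,\qquad 
\beta_k=\begin{cases}\pi_1&\text{if }\tau_k=\tau_i\tau_j,\\ (a_i-\pi_2)\pm(a_j-\pi_3)&\text{if }\tau_k=\tau_i\pm\tau_j.\end{cases}$$

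At $y^*$ we have $\alpha_k=(1-b_i)(1-b_j)$ and, by (2), $\beta_k=\tau_k\alpha_k$. Let the blocks of $r$ be $y_0-y_0^*$ and, for $k\ge1$,

$$y_{2k-1}-(a_ia_j,\ a_ib_j,\ b_ia_j,\ b_ib_j),\qquad \big(\alpha_ka_k-\beta_k(1-b_k),\ \ \alpha_kb_k-\beta_ka_k\big).$$

By (2), $r(y^*)=0$. The only constant term is $-y_0^*$, whose norm is at most $\delta$. The matrix $J$ is lower triangular with unit diagonal and absolute row sums at most 5, so $\|J^{-1}\|\le2^{O(s)}$.

Next set $\sigma_0=\|y_0\|^2-\|y_0^*\|^2$ and

$$\sigma_{2k-1}=\|y_{2k-1}\|^2-b_ib_j,\qquad \sigma_{2k}=a_k^2+b_k^2+(\alpha_k-1)b_k-\beta_ka_k .$$

All these functions vanish at $y^*$, again by (2). For $l\ge1$, $\sigma_l$ is a quadratic form independent of $\delta$. Write $y_{<l}=(y_0,\dots,y_{l-1})$. Since $|\alpha_k-1|\le3\|y_{<2k}\|$ and $|\beta_k|\le4\|y_{<2k}\|$, we have

$$\sigma_l\ge\tfrac12\|y_l\|^2-13\|y_{<l}\|^2\qquad(l\ge1).$$

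Put $\sigma=4\sum_{l=0}^{2s}64^{2s-l}\sigma_l$. Its quadratic part is at least

$$4\sum_l64^{2s-l}\Big(\frac12-\frac{13}{63}\Big)\|y_l\|^2\ge\|y\|^2,$$

and $e=4\cdot64^{2s}\|y_0^*\|^2$. ■

**Theorem 3.1** *Given a damped program of length $s$, one can compute in time polynomial in $s$ a rational $\delta\in(0,\frac12]$ and a rational polynomial $R$ of degree four such that, with $y^*$ as in Lemma 3.1 and for every $y$,*

$$\nabla^2R(y)\succeq(1+\|y\|^2)I,\qquad R(y^*)=0,\qquad R(y)\ge\tfrac12\|y-y^*\|^2.\tag{3}$$

**Proof.** The second derivative of $\|r\|^2$ at $y$ in the direction $h$ is

$$2\|Jh+Q'(y)h\|^2+4r(y)^TQ(h)\ \ge\ \|Jh\|^2-2\|Q'(y)h\|^2-4\|r(y)\|\,\|Q(h)\|.$$

Moreover $\nabla^2(\sigma^2)=2\nabla\sigma\nabla\sigma^T+4\sigma E$. By Lemma 3.1 we can fix an integer $K=2^{O(s)}$, independent of $\delta$, such that

$$\nabla^2\|r\|^2\succeq\big(K^{-1}-K(\delta+\|y\|+\|y\|^2)\big)I,\qquad \nabla^2(\sigma^2)\succeq(4\|y\|^2-K\delta^2)I .$$

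Choose $\delta=1/(4K^4)$ and $\Gamma=2K^3$. Since $K\delta\le1/(4K)$ and $K\|y\|\le1/(4K)+K^3\|y\|^2$, we get $\nabla^2\|r\|^2\succeq(\Gamma^{-1}-\Gamma\|y\|^2)I$. The polynomial

$$R=2\Gamma^2\sigma^2+2\Gamma\|r\|^2$$

therefore satisfies

$$\nabla^2R\succeq(2-2\Gamma^2K\delta^2+6\Gamma^2\|y\|^2)I\succeq(1+\|y\|^2)I .$$

It is nonnegative and vanishes at $y^*$, so the last inequality in (3) follows from strong convexity. ■

## 4 Numerators of degree five

Fix an instance of SLF with a $p\times q$ matrix $M$. Let $m$ be an upper bound for $pq$ and for the length of the program, and set $\Omega=2^{2^{3m}}$. Then $|M_{ij}|\le2^{2^m}\le\Omega$. If the instance is infeasible, then

$$\|Mx\|\ge\Omega^{-1}\mathbf 1^Tx\qquad\text{for every }x\ge0.\tag{4}$$

Indeed, the minimum of $\max_i|(Mu)_i|$ on the unit simplex is the positive value of a linear program in $q+1$ variables with integer data. By Cramer's rule its denominator is at most $(q+1)!\,2^{(q+1)2^m}\le\Omega$.

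We first convert the program into a damped one. Put $\nu_0=\rho_0=\delta$. For $N_k=N_i\circ N_j$ put $\rho_k=\rho_i\rho_j$, and put $\nu_k=\nu_i\nu_j$ or $\nu_k=\nu_i\rho_j\pm\nu_j\rho_i$ according to the operation. Then $\rho_k>0$ and $\nu_k=N_k\rho_k$. By further multiplications we obtain

$$\theta=\delta^{2^{3m+4}}\prod_l\rho_l,\qquad \theta N_k=\delta^{2^{3m+4}}\nu_k\prod_{l\ne k}\rho_l,\qquad\theta^3,\qquad\theta^5 .$$

Each new term is a product of two earlier terms, or a sum or difference of two such products. Since $2\delta^2\le\delta$, the program is damped. Its length is $O(m^2)$, and $0<\theta\le\Omega^{-16}$.

Apply Theorem 3.1 to this program. Let $A(y)$ be the matrix whose entries are the coordinates of $y$ corresponding to the numbers $\theta M_{ij}$. Let $\eta(y)$ and $\zeta(y)$ be the coordinates corresponding to $\theta^3$ and $\theta^5$. Since $|\tau/(1+\tau^2)-\tau|\le|\tau|^3$, we have

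$$\|A(y)\|\le m\|y\|,\quad \|A(y^*)-\theta M\|\le m\Omega^3\theta^3,\quad \tfrac12\theta^3\le\eta(y^*)\le\theta^3,\quad \tfrac12\theta^5\le\zeta(y^*)\le\theta^5.\tag{5}$$

For $x\in\mathbb R^q$ define

$$\Phi(y,x)=16m^4R(y)+\|A(y)x\|^2+\big(\mathbf 1^Tx-\eta(y)\big)^2+\|x\|^4,\qquad B=\Phi-2\zeta^2 .$$

As in [1], convex quartic terms are used to dominate the mixed derivatives of a biquadratic form. The term $\|x\|^4$ will not affect the answer, because $x$ is kept at the scale $\theta^3$.

**Lemma 4.1** *The quartic polynomial $B$ has the following properties:*

*i) $B$ is convex on the whole space;*

*ii) if $B(y,x)\le0$, then $0<\zeta(y)\le2\theta^5$;*

*iii) if the instance is feasible, then $\Phi(y^*,x)\le\theta\,\zeta(y^*)^2$ for some $x\in[0,1]^q$;*

*iv) if the instance is infeasible, then $B(y,x)>0$ whenever $x\ge0$.*

**Proof.** i) Consider a direction $(h,k)$. The second derivative of $\|A(y)x\|^2$ is at least

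$$4(A(y)x)^T(A(h)k)\ge-4m^2\|y\|\|x\|\|h\|\|k\|\ge-m^4\|y\|^2\|h\|^2-4\|x\|^2\|k\|^2 .$$

The second derivatives of $\|x\|^4$, $16m^4R$ and $-2\zeta^2$ are at least $4\|x\|^2\|k\|^2$, $16m^4(1+\|y\|^2)\|h\|^2$ and $-4\|h\|^2$, respectively. The sum of these bounds is nonnegative, and the remaining term is convex.

ii) By (3), $B\le0$ gives $8\|y-y^*\|^2\le\Phi\le2\zeta(y)^2$. Hence $|\zeta(y)-\zeta(y^*)|\le\|y-y^*\|\le\frac12|\zeta(y)|$. As $\zeta(y^*)>0$, this implies $0<\zeta(y)\le2\zeta(y^*)\le2\theta^5$.

iii) Let $u$ solve the instance and take $x=\eta(y^*)u$. Then $Mx=0$ and $\|x\|\le\theta^3$. By (5),

$$\Phi(y^*,x)\le m^2\Omega^6\theta^{12}+\theta^{12}\le8m^2\Omega^6\theta^2\,\zeta(y^*)^2\le\theta\,\zeta(y^*)^2 .$$

iv) Suppose that $x\ge0$ and $B(y,x)\le0$. The proof of ii) gives $\|y-y^*\|\le\theta^5$ and $\Phi\le8\theta^{10}$. Consequently

$$\|A(y)x\|\le3\theta^5,\qquad \mathbf 1^Tx\ge\eta(y)-3\theta^5\ge\tfrac12\theta^3-4\theta^5\ge\tfrac14\theta^3 .$$

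By (5), $\|A(y)-\theta M\|\le m\theta^5+m\Omega^3\theta^3\le\theta/(2\Omega)$. Using (4) and $\|x\|\le\mathbf 1^Tx$, we obtain

$$\|A(y)x\|\ge\frac{\theta}{2\Omega}\,\mathbf 1^Tx\ge\frac{\theta^4}{8\Omega}>3\theta^5,$$

a contradiction. ■

The gap between iii) and iv) is doubly exponentially small. Division by the square of a new variable makes it constant. On the halfspace $S=\{(y,x,t):t>0\}$ consider

$$f(y,x,t)=\frac{\big(t-\zeta(y)^2\big)^2+t\,\Phi(y,x)}{t^2}=1+\frac{\zeta(y)^4}{t^2}+\frac{B(y,x)}{t}.\tag{6}$$

Let $X$ be the box $-\mathbf 1\le y\le\mathbf 1$, $0\le x\le\mathbf 1$, $0\le t\le1$.

**Theorem 4.1** *The function (6) has a numerator of degree five and is constructed in time polynomial in $m$. Furthermore:*

*i) $f$ is nonnegative and pseudoconvex on $S$, and attains its minimum $f^*$ on $X\cap S$;*

*ii) $f^*\le2^{-2^m}$ if the instance of SLF is feasible, and $f^*>1$ otherwise;*

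*iii) every point of $S$ at which $f\le1$ has a coordinate in $(0,2^{-2^m}]$.*

**Proof.** The statements on degree and time follow from the construction.

i) The function $\zeta^4/t$ is convex for $t>0$, so $tf=t+\zeta^4/t+B$ is convex by Lemma 4.1. Let $f(\xi')<f(\xi)=\lambda$. The convex function $t(f-\lambda)$ vanishes at $\xi$ and is negative at $\xi'$. Its gradient at $\xi$ is a positive multiple of $\nabla f(\xi)$, whence $\nabla f(\xi)^T(\xi'-\xi)<0$.

The polynomial $\Phi$ is positive everywhere, because a zero would require $y=y^*$, $x=0$ and $\eta(y^*)=0$. Since $f\ge\Phi/t$, the function $f$ is positive and its sublevel sets in $X\cap S$ are compact.

ii) In the feasible case take the point of Lemma 4.1 iii) and $t=\zeta(y^*)^2$. There $f\le\theta\le2^{-2^m}$. In the infeasible case $B>0$ on $X$, so $f>1$ on $X\cap S$ by (6).

iii) If $f\le1$ then $B\le0$, and Lemma 4.1 ii) applies. ■

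**Corollary 4.1** *Consider problem (1) with $X$ a box, $P$ of degree five and $f$ nonnegative and pseudoconvex on $S$.*

*i) There are instances of length polynomial in $m$ for which every rational $\frac12$-minimizer has binary length at least $2^m$. Hence no polynomial-time algorithm outputs such a point.*

*ii) If $f^*$ can be computed in polynomial time with error at most $\frac14$, then SLF is solvable in polynomial time. So are PosSLP, the sum of square roots problem and mean payoff games.*

**Proof.** For i), take $M=0$ and let $m$ grow. A $\frac12$-minimizer has $f\le1$, and a rational number in $(0,2^{-2^m}]$ has denominator at least $2^{2^m}$. For ii), the computed value is at most $\frac12$ for a feasible instance and at least $\frac34$ for an infeasible one. Remarks 2.1 and 2.2 complete the proof. ■

## 5 Numerators of degree at most four

The function (6) takes its small values only at a doubly exponentially small distance from the boundary of $S$. We now show that this cannot happen when $\deg P\le4$.

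Rational data are called *short* if their binary length is bounded by a polynomial in $L$. The letters $C$ and $c$ denote positive numbers with $C\le2^{\mathrm{poly}(L)}$ and $c\ge2^{-\mathrm{poly}(L)}$. They may change from line to line, and $O(\cdot)$ hides a factor $C$. The number of such changes is bounded, so the polynomials can be fixed once and for all. We use three standard facts.

- A polytope with short data has short vertices. A linear or convex quadratic program with short data and finite value has a short solution and a short value [9, 11]. A nonzero short number has absolute value at least $c$.
- (Hoffman's bound [8, 11].) If a linear system with short data is solvable, then the distance of any point from its solution set is at most $C$ times the largest violation at that point.
- Quasiconvexity is preserved by affine substitutions and by pointwise limits.

**Lemma 5.1** *Let $g\ge0$ be a short polynomial of degree at most four such that $\sqrt g$ is convex on the whole space. Let $D$ be a ball of radius $C$ centred at the origin. Then either $g\ge c$ on $D$, or there is a short invertible affine change of variables $x\mapsto(u,v,z)$ after which*

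$$g=q_2(u)+q_4(u,v),\qquad g\ge c\,(\|u\|^2+\|v\|^4)\ \text{ on }D.\tag{7}$$

*Here $q_2$ and $q_4$ are forms of degrees two and four, $q_4(0,v)>0$ for $v\ne0$, and some of the blocks $u,v,z$ may be empty.*

**Proof.** Let $\gamma=2^{-\mathrm{poly}(L)}$ be sufficiently small; the constants below do not depend on it. If the first alternative fails with $c=\gamma$, choose $\hat x\in D$ with $g(\hat x)\le\gamma$. For a unit vector $h$ write

$$\varphi(r)=g(\hat x+rh)=\sum_{i=0}^4\varphi_ir^i,\qquad|\varphi_i|\le C.$$

From $\varphi(\pm\sqrt\gamma)\ge0$ we get $|\varphi_1|\le C\sqrt\gamma$. Convexity gives $2\sqrt{\varphi(r/2)}\le\sqrt\gamma+\sqrt{\varphi(r)}$. Thus, for $|r|\le1$,

$$-C\sqrt\gamma\le\varphi(r)-4\varphi(r/2)=-3\varphi_0-\varphi_1r+\tfrac12\varphi_3r^3+\tfrac34\varphi_4r^4 .$$

Taking $r=\pm\gamma^{1/8}$ we find $|\varphi_3|\le C\gamma^{1/8}$. By polarization, the array $D^3g(\hat x)$ of third derivatives has norm at most $C\gamma^{1/8}$.

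Since $\deg g\le4$, the map $x\mapsto D^3g(x)$ is affine. The minimum of $\|D^3g\|^2$ is a short number not exceeding $C\gamma^{1/4}$, so it is zero. Hence $Y=\{x:D^3g(x)=0\}$ is a nonempty affine subspace, at distance at most $C\gamma^{1/8}$ from $\hat x$. On $Y$ the function $g$ is convex and quadratic. Its minimum there is short and at most $C\gamma^{1/8}$, so it is zero too. Move the origin to a short minimizer. Then $g=q_2+q_4$, where $q_2$ and $q_4$ are nonnegative forms of degrees two and four.

The form $q_4(h)=\lim_{r\to\infty}g(rh)/r^4$ is convex, so $\nu=q_4^{1/4}$ is a seminorm. Therefore

$$|h^T\nabla q_4(x)|\le4\nu(x)^3\nu(h)\le C\nu(h)\qquad(\|x\|\le1).$$

The coefficients of the cubic form $h^T\nabla q_4$ are thus at most $C\nu(h)$, and they are short linear functions of $h$. If $V_4$ is their common kernel, then $q_4$ is invariant along $V_4$ and $\operatorname{dist}(h,V_4)\le C\nu(h)$.

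Let $V_2$ be the kernel of $q_2$. Choose short linear coordinates in which $V_2=\{u=0\}$ and $V_2\cap V_4=\{u=0,v=0\}$. Then $q_2\ge c\|u\|^2$, and Hoffman's bound gives $\|v\|\le C(\|u\|+\nu)$. Since $\|u\|\le C$ on $D$, the assertions follow. ■

After a short affine change of variables, write the points as $(x,t)$, where $t$ is the affine function in the denominator. Replace $X$ by $X\cap\{t\ge0\}$ and set $X_\tau=X\cap\{t\ge\tau\}$.

**Theorem 5.1** *Let $\deg P\le4$ and let $f$ be quasiconvex on $S$. There is an integer $C_0=2^{\mathrm{poly}(L)}$, depending only on $L$, such that one of the following conditions holds:*

*i) for every $\tau\in(0,1/C_0]$, some point of $X$ with $t=\tau$ satisfies $f\le C_0-1/(C_0\sqrt\tau)$;*

*ii) $f^*\ge-C_0$ and, for every $\varepsilon\in(0,1]$, the set $X_{\varepsilon^2/C_0}$ contains an ε-minimizer.*

**Proof.** Write

$$f=\frac{P_0(x)}{t^2}+\frac{P_1(x)}{t}+P_2(x,t),$$

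where $P_0,P_1,P_2$ are polynomials with $\deg P_0\le4$ and $\deg P_1\le3$. Fix a vertex $\bar\xi$ of $X$ with $t>0$. It is short, so $|f(\bar\xi)|\le C$. Note that ii) holds whenever

$$f\ge c/t-C\quad\text{on }X\cap S,\tag{8}$$

since then $f\le f(\bar\xi)$ forces $t\ge c$. If $X$ does not meet $\{t=0\}$, then $t\ge c$ on $X$ and (8) holds. We assume from now on that it does.

*a) The coefficient $P_0$.* The function $P_0(x)/t^2=\lim_{\tau\to0^+}\tau^2f(x,\tau t)$ is quasiconvex on $S$. Its sublevel sets at the levels $1$ and $-1$ show that $\sqrt{\max\{P_0,0\}}$ is convex, and that $\sqrt{-P_0}$ is concave on the convex set $\{P_0<0\}$.

Suppose that $P_0$ is negative at some point, and restrict it to a line through that point. The set $\{P_0<0\}$ is an interval. A finite endpoint would be a root, and each multiplicity is impossible:

- multiplicity one contradicts the convexity of $\sqrt{\max\{P_0,0\}}$;
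- multiplicity two makes $P_0$ negative on both sides of the endpoint;
- higher multiplicity contradicts the concavity of $\sqrt{-P_0}$.

So $\sqrt{-P_0}$ is positive and concave on the whole line, hence constant. Thus $P_0$ is a negative constant, $f\le-c/t^2+C/t$ on $X\cap S$, and i) holds.

Otherwise $P_0\ge0$, and Lemma 5.1 applies with a ball containing the projection of $X$. If $P_0\ge c$ on $X$, then (8) holds. We may therefore assume that $x=(u,v,z)$ and that $P_0$ satisfies (7) on $X$.

*b) The coefficient $P_1$ on the zero set of $P_0$.* Put $p(z)=P_1(0,0,z)$. The function $p(z)/t=\lim_{\tau\to0^+}\tau f(0,0,z,\tau t)$ is quasiconvex. Its sublevel sets at the levels $\pm1$ show that $\nabla^2p\succeq0$ wherever $p\ne0$, and hence everywhere. As $\deg p\le3$, $p$ is a convex polynomial of degree at most two.

Let $F=X\cap\{u=0,v=0,t=0\}$ and $\rho=\|u\|+\|v\|$. By (7), $P_0\ge c\rho^4$ on $X$. If $F$ is empty, then $\rho+t\ge c$ on $X$ and (8) follows. Otherwise let $\mu$ be the minimum of $p$ on $F$, which is a short number.

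If $\mu>0$, Hoffman's bound gives $P_1\ge\mu-C(\rho+t)$ on $X$. Hence

$$f\ge\frac{c\rho^4}{t^2}+\frac{\mu-C\rho}{t}-C\ge\frac\mu t-Ct^{-2/3}-C,$$

and (8) holds. If $\mu<0$, consider the segment joining a minimizer of $p$ on $F$ to $\bar\xi$. On it $P_0=O(t^2)$ and $P_1=\mu+O(t)$, so $f\le\mu/t+C$ and i) holds.

It remains to consider $\mu=0$. Translate $z$ so that a short minimizer becomes the origin. Then $0\in X$ and

$$p(z)=\beta^Tz+z^TGz,\qquad G\succeq0 .$$

The function $p$ vanishes on the subspace $W=\{w:Gw=0,\ \beta^Tw=0\}$.

*c) The linear part of $P_1$.* Put $a(z)=\nabla_vP_1(0,0,z)$. We claim that

$$a(w)=a(0)\qquad\text{for every }w\in W.\tag{9}$$

There is nothing to prove if the block $v$ is empty. Otherwise the function

$$\psi(v,w)=q_4(0,v)+a(w)^Tv=\lim_{\tau\to0^+}\tau^2f(0,\tau v,w,\tau^3)\qquad(w\in W)$$

is quasiconvex and vanishes on $\{0\}\times W$. For $\lambda\ge0$ the closed convex set $\{\psi\le\lambda\}$ contains this subspace, so it is invariant under translation along it. Hence $\psi(v,w)=\psi(v,0)$ whenever $\psi(v,0)>0$. This is the case for all large $v$, and (9) follows.

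Define the linear function $\Lambda=a(0)^Tv+\beta^Tz$. Suppose that $\Lambda<0$ at a vertex $\hat\xi$ of $X\cap\{u=0,t=0\}$. For $0<r\le\frac12$ the point $r\hat\xi+r^2\bar\xi$ belongs to $X$. There $t=r^2t(\bar\xi)$, $P_0=O(r^4)$ and $P_1=r\Lambda(\hat\xi)+O(r^2)$. Thus $f\le C-c/r$ and i) holds.

We may therefore assume that $\Lambda\ge0$ on $X\cap\{u=0,t=0\}$. By Hoffman's bound,

$$\Lambda\ge|\Lambda|-C(\|u\|+t)\quad\text{on }X.\tag{10}$$

We show that ii) holds in this last case.

*d) A lower bound.* On $X$ we have

$$P_1=\Lambda+z^TGz+(a(z)-a(0))^Tv+O(\|u\|+\|v\|^2).$$

By (9), $\|a(z)-a(0)\|\le C\operatorname{dist}(z,W)\le C(\|Gz\|+|\Lambda|+\|v\|)$. Also $\|Gz\|^2\le Cz^TGz$ and $\Lambda^2\le C|\Lambda|$ on $X$. The arithmetic-geometric mean inequality gives

$$|(a(z)-a(0))^Tv|\le\tfrac12z^TGz+\tfrac12|\Lambda|+C\|v\|^2 .$$

Together with (10) this yields

$$P_1\ge c(|\Lambda|+\|Gz\|^2)-C(\|u\|+\|v\|^2+t).$$

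Put $\omega=(\|u\|+\|v\|^2)/t$. By (7), $P_0/t^2\ge c\omega^2$, and this term absorbs $-C\omega$ up to an additive constant. Therefore

$$f\ge c\,\frac{\|u\|+|\Lambda|+\|v\|^2+\|Gz\|^2}{t}-C\quad\text{on }X\cap S.\tag{11}$$

In particular $f^*\ge-C$.

*e) Moving away from the boundary.* Let $\xi$ be an $\varepsilon/2$-minimizer with $f(\xi)\le f(\bar\xi)$, and put $\tau=t(\xi)$. Define

$$\phi_1=\|v\|_1+\|Gz\|_1,\qquad\phi_2=t+\|u\|_1+|\Lambda| .$$

By (11), $\phi_1(\xi)\le C\sqrt\tau$ and $\phi_2(\xi)\le C\tau$.

Impose on each coordinate of $(u,v,Gz,\Lambda)$ a weak sign constraint satisfied by $\xi$. This defines a polytope $X'\subseteq X$ with short data, which contains $\xi$ and on which $\phi_1,\phi_2$ are linear. At a vertex of $X'$ each of these two functions is either zero or at least $c$.

Write $\xi$ as a convex combination of vertices of $X'$. Group the vertices according to whether $\phi_1=\phi_2=0$, or $\phi_1>0=\phi_2$, or $\phi_2>0$. We obtain

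$$\xi=(1-\lambda_1-\lambda_2)\xi_0+\lambda_1\xi_1+\lambda_2\xi_2,\qquad 0\le\lambda_1\le C\sqrt\tau,\quad0\le\lambda_2\le C\tau,$$

with $\xi_0,\xi_1,\xi_2\in X$ and $\phi_1(\xi_0)=\phi_2(\xi_0)=\phi_2(\xi_1)=0$. For a group of weight zero we take the origin. In particular $\xi_0=(0,0,w,0)$ with $w\in W$. Consider the curve

$$\xi(r)=\xi_0+r\,\frac{\lambda_1}{\sqrt\tau}\,(\xi_1-\xi_0)+r^2\,\frac{\lambda_2}{\tau}\,(\xi_2-\xi_0).$$

It satisfies $\xi(\sqrt\tau)=\xi$ and $t(\xi(r))=r^2$, and it lies in $X$ for $0\le r\le c$.

Along the curve, $u$ is divisible by $r^2$ and $v$ by $r$, so $P_0$ is divisible by $r^4$. At $r=0$ the value of $P_1$ is $p(w)=0$. By (9), its derivative with respect to $r$ there is $\lambda_1\tau^{-1/2}\Lambda(\xi_1)=0$. So $P_1$ is divisible by $r^2$.

It follows that $f(\xi(r))$ is a polynomial in $r$, of degree at most four, with coefficients bounded by $C$. Choose $r_0=c\varepsilon$ so that, for $0\le r\le r_0$, the curve stays in $X$ and this polynomial varies by at most $\varepsilon/2$. If $\tau\ge r_0^2$ we keep $\xi$, and otherwise we replace it by $\xi(r_0)$. In both cases we have an ε-minimizer with $t\ge c^2\varepsilon^2$. ■

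## 6 An algorithm for numerators of degree at most four

Away from the boundary of $S$ the ellipsoid method is sufficient. We recall the standard argument.

**Lemma 6.1** *Let $P$ have any fixed degree, let $f$ be pseudoconvex on $S$, and let $\tau>0$ be rational with $X_\tau\ne\emptyset$. A rational point of $X_\tau$ with $f\le\min_{X_\tau}f+\varepsilon$ can be found in time polynomial in $L$, the length of $\tau$ and $\log(1/\varepsilon)$.*

**Proof.** We work in the affine hull of $X_\tau$, which is computed by linear programming. The diameter of $X_\tau$, the reciprocal of its inradius and the Lipschitz constant of $f$ on it are at most exponential in a polynomial of the stated parameters. Shrinking $X_\tau$ towards a minimizer, we obtain a polytope $K$ on which $f\le\min_{X_\tau}f+\varepsilon$, with $\log(1/\operatorname{vol}K)$ polynomially bounded.

Run the central-cut ellipsoid method [7, Theorem 3.2.1]. Given cuts valid for $K$, it encloses $K$ in an ellipsoid of any prescribed volume $V$, in time polynomial in the data and $\log(1/V)$. At an infeasible centre use a violated constraint. At a feasible centre use the gradient of the restriction of $f$; if it vanishes, the centre is optimal.

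By pseudoconvexity these cuts are valid for $K$ until a centre with the required value has been met. Such a centre is therefore met before the volume falls below $\operatorname{vol}K$. We return the best feasible centre. ■

For $\deg P\le4$ and $\varepsilon\in(0,1]$, which we may take to be a power of 2, the algorithm is the following.

**Step 0.** Take $C_0$ from Theorem 5.1 and set $\tau=\varepsilon^2/(16C_0^4)$.

**Step 1.** By Lemma 6.1, find $\xi\in X_\tau$ with $f(\xi)\le\min_{X_\tau}f+\varepsilon/2$.

**Step 2.** If $f(\xi)<-C_0$, Stop: $f^*=-\infty$. Otherwise Stop: $\xi$ is an ε-minimizer.

**Theorem 6.1** *Let $\deg P\le4$, let $f$ be pseudoconvex on $S$, and let $X$ be a rational polytope meeting $S$. In time polynomial in $L$ and $\log(1/\varepsilon)$, the algorithm decides whether $f^*=-\infty$ and, if not, returns a rational ε-minimizer.*

**Proof.** In both cases of Theorem 5.1 the set $X_\tau$ is nonempty. In case i), $f^*=-\infty$ and $\min_{X_\tau}f\le C_0-4C_0/\varepsilon\le-3C_0$, so $f(\xi)<-C_0$. In case ii), $f(\xi)\ge-C_0$. Moreover $\tau\le(\varepsilon/2)^2/C_0$, so $X_\tau$ contains an $\varepsilon/2$-minimizer and $f(\xi)\le f^*+\varepsilon$. The running time follows from Lemma 6.1. ■

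Combining this with Corollary 4.1 we obtain the classification.

**Theorem 6.2** *Fix $d$, and consider the instances of (1) with $\deg P\le d$, $f$ pseudoconvex on $S$ and $f^*$ finite. A rational ε-minimizer, written in binary, can be computed in time polynomial in $L$ and $\log(1/\varepsilon)$ if and only if $d\le4$. For $d\ge5$, computing $f^*$ with error at most $\frac14$ is at least as hard as SLF.*

**Example 6.1** Consider

$$f(u,z,t)=\frac{u^2+tz^2+t^3}{t^2}$$

on the unit cube. It is pseudoconvex for $t>0$, since $tf=u^2/t+z^2+t^2$ is convex. Here $f^*=0$ is not attained, and $(0,0,\varepsilon)$ is an ε-minimizer. Every ε-minimizer has $t\le\varepsilon$, so the distance from the boundary in Theorem 5.1 ii) must depend on $\varepsilon$.

## 7 Special cases

The Charnes-Cooper transformation makes the function (6) convex, as it does in the quadratic case of [5]. However, it sends the solutions to a doubly exponential distance. This shows that the theorem of [12] does not extend to convex rational functions on a halfspace, even when the denominator is bounded away from zero on the feasible set.

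**Corollary 7.1** *Both conclusions of Corollary 4.1 hold for the minimization of a function $\tilde P/w^3$ over an unbounded polyhedron contained in $\{w\ge1\}$, where $\tilde P$ is a polynomial of degree five and $\tilde P/w^3$ is convex on $\{w>0\}$.*

**Proof.** Put $(y',x',w)=(y,x,1)/t$. The set $X\cap S$ becomes the polyhedron $-w\mathbf 1\le y'\le w\mathbf 1$, $0\le x'\le w\mathbf 1$, $w\ge1$. The function (6) becomes

$$1+\Big(\frac{\zeta(y')^2}{w}\Big)^2+w\,B\Big(\frac{y'}w,\frac{x'}w\Big).$$

Each term is convex, and the product of the sum with $w^3$ is a polynomial of degree five. The transformation preserves values and changes binary lengths only polynomially. ■

For convex quartic polynomials, [12, Table 1] leaves open the complexity of deciding whether the minimum over a polyhedron is nonpositive. It also leaves open whether a positive answer always has a rational witness of polynomial length. The construction gives a lower bound for the first question and a negative answer to the second.

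**Corollary 7.2** *Deciding whether a globally convex quartic polynomial takes a nonpositive value on a box is at least as hard as SLF. Moreover, there are convex quartic polynomials of length polynomial in $m$ which take negative values, and for which every rational point with nonpositive value has binary length at least $2^m$.*

**Proof.** Use the polynomial $B$ of Lemma 4.1. By iii) and iv), it takes a negative value on the box $-\mathbf 1\le y\le\mathbf 1$, $0\le x\le\mathbf 1$ if the instance is feasible, and it is positive there otherwise. For $M=0$ the bound on the length follows from ii). ■
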